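# Minimizing Fuzzy Interpretations for Concepts of Bounded Depth: Exact Complexity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fuzzy description logics with the Baaz projection over linearly ordered truth values. Nguyen showed that a smallest fuzzy interpretation with the same concept assertions as a given finite one can be computed in near-linear time, with or without inverse roles, nominals and the universal role. We determine how far this extends when only concepts of depth at most $d$ have to be preserved.

Fix $d$ and a signature with concept, role and individual names. Near-linear time suffices if inverse roles are absent, if the universal role is present, if $d\le3$, or if nominals are present and $d\le5$. In every other case, provided there are infinitely many truth values, the minimum size is NP-hard to approximate within some constant factor greater than 1. For $d\ge5$, this holds for every factor below $3/2$. We also find the exact thresholds when the individual names are part of the input. Finally, we give a polynomial-time $(4\log_2d+5)$-approximation, although the usual lower bound, which counts distinguishable individuals, can be too small by a factor approaching $d$.

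*Keywords:* fuzzy description logic, bounded bisimulation, inverse roles, minimization, inapproximability.

## 1. Introduction

A concept of a description logic inspects an interpretation by following roles from an individual. Its depth is the number of consecutive steps it can take. Bisimilar individuals look alike at every depth. Merging them and deleting the unreachable ones gives a smallest interpretation in which all concepts keep their values at the named individuals.

Suppose that only concepts of depth at most $d$ matter. An individual at distance $i$ from the named ones is then inspected only to depth $d-i$. A distant individual can therefore often be replaced by a nearer one that merely resembles it. Inverse roles make such a replacement delicate, because the nearer individual can look back along the redirected edge.

We study this form of minimization in fuzzy description logics (FDLs) and ask three questions.

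1. What determines the minimum size?
2. For which logics and depths can the minimum be computed efficiently?
3. How well can it be approximated in the other cases?

### 1.1. Related Work

Nguyen [8] studies the FDLs $f\mathcal{ALC}_\Phi$, where $\Phi$ contains the Baaz projection and may contain inverse roles ($I$), nominals ($O$), the universal role ($U$) and regular role constructors. He proves that the quotient by the largest crisp auto-bisimulation is a smallest interpretation preserving all concept assertions, once unreachable individuals are deleted when $U\notin\Phi$. He computes it in time $O((m\log l+n)\log n)$, for $n$ individuals, $m$ nonzero role instances and $l$ role degrees. His later works remove the Baaz projection under the Gödel semantics [9] and over certain linear residuated lattices [10]. These minimality theorems all allow inverse roles, and none bounds the depth.

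The closest result for bounded depth is due to Bolander and Burigana [2]. They construct smallest pointed crisp Kripke models preserving the formulas of a given depth, in modal logic without converse. Bounded bisimulations are also used for summarizing large graphs, see [12]. We know of no earlier complexity result on smallest models of bounded depth in the presence of converse.

### 1.2. Motivation

The application proposed in [8] is the compression of weighted social networks. Many questions about given actors involve only a few steps. For such questions, the quotient can be arbitrarily larger than necessary (Example 3.6). It is therefore natural to try to sharpen the theorem and the algorithm of [8] to each depth separately.

Inverse roles cost nothing in [8], where they are just additional edge labels. A depth bound is harmless in [2]. We show that the two together make minimization intractable, and we locate exactly where this begins.

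### 1.3. Our Contributions

Let $\mu$ be the least size of an interpretation with the same concept assertions of depth at most $d$ as the input. The sets of concept and role names are fixed and non-empty. The individual names are either fixed too, as in [8], or part of the input. Table 1 defines a threshold $d_\Phi$ for both settings.

| $\Phi\cap\{I,O,U\}$ | Fixed signature | Individual names in the input |
|---|:---:|:---:|
| any set without $I$ | $\infty$ | $\infty$ |
| $\{I\}$ | 4 | 3 |
| $\{I,O\}$ | 6 | 6 |
| $\{I,U\}$ | $\infty$ | 2 |
| $\{I,O,U\}$ | $\infty$ | $\infty$ |

*Table 1: The threshold $d_\Phi$.*

For every algebra of fuzzy truth values in the sense of [8], we prove the following.

1. If $d<d_\Phi$, a smallest interpretation can be computed in polynomial time. For a fixed signature, the time is $O(d(m+n)\log n)$ (Theorem 4.2).
2. If $d\ge d_\Phi$ and the algebra is infinite, deciding $\mu\le k$ is NP-complete, and $\mu$ is NP-hard to approximate within some constant factor greater than 1. If also $U\notin\Phi$ and $d\ge5$, this holds for every factor below $3/2$ (Theorem 5.3).
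3. In all cases, an interpretation of size at most $(4\log_2d+5)\mu$ preserving these assertions can be computed in time polynomial in the input size and $d$ (Theorem 4.6).
4. Counting distinguishable individuals gives $\mu$ exactly when $I\notin\Phi$. For an infinite algebra and $\Phi\cap\{I,O,U\}=\{I\}$, the count can be too small by a factor approaching $d$ (Corollary 3.5 and Example 3.6).

The first row of Table 1 adapts the construction of [2], and we do not claim its idea.

### 1.4. The Structure of This Work

Section 2 fixes the logics and introduces types. Section 3 characterizes the minimum size. Section 4 contains the algorithms, Section 5 the lower bounds, and Section 6 the conclusions.

## 2. Preliminaries

### 2.1. Algebras of Fuzzy Truth Values

As in [8], the truth values form a complete chain $L$ with bounds $0<1$ and the following operators.

- The operator $\otimes$ is commutative, associative and monotone, with unit 1.
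- The operator $\Rightarrow$ is antitone in its first argument and monotone in its second, and $(\alpha\Rightarrow\beta)=1$ iff $\alpha\le\beta$.
- The Baaz projection $\triangle$ sends 1 to 1 and all other values to 0.
- The binary operator $\oplus$ and the unary operator $\ominus$ are arbitrary.

It follows that $\alpha\otimes0=0$ and $(0\Rightarrow\alpha)=1$. We put $\max\emptyset=0$.

### 2.2. Fuzzy Description Logics

Let $\mathbf C,\mathbf R,\mathbf I$ be finite non-empty sets of concept, role and individual names. Let $\{\triangle\}\subseteq\Phi\subseteq\{\triangle,\circ,\sqcup_r,*,?,I,U,O\}$.

A *basic role* is a role name $r$ or, if $I\in\Phi$, its inverse $r^-$. We put $(r^-)^-=r$. Roles are built from basic roles by those of $U$, $R\circ S$, $R\sqcup S$, $R^*$ and $C?$ that $\Phi$ allows. Concepts are built from truth values, concept names and, if $O\in\Phi$, nominals $\{a\}$, by the connectives $\triangle,\neg,\sqcap,\sqcup,\to$ and the restrictions $\exists R.C$ and $\forall R.C$.

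A finite fuzzy interpretation $\mathcal I$ has a finite domain $\Delta^{\mathcal I}$. It interprets individual names by elements, and concept and role names by unary and binary $L$-valued functions. All interpretations below are finite, and we omit superscripts when they are clear. The five connectives are evaluated by $\triangle,\ominus,\otimes,\oplus,\Rightarrow$. The nominal $\{a\}$ is the indicator of $a^{\mathcal I}$, and

$$
\begin{aligned}
(\exists R.C)(x)&=\max_y\,R(x,y)\otimes C(y),&
(\forall R.C)(x)&=\min_y\,(R(x,y)\Rightarrow C(y)),\\
(R\circ S)(x,y)&=\max_z\,R(x,z)\otimes S(z,y),&
(R\sqcup S)(x,y)&=\max\{R(x,y),S(x,y)\}.
\end{aligned}
$$

Further, $r^-(x,y)=r(y,x)$ and $U(x,y)=1$. The role $C?$ has value $C(x)$ at $\langle x,x\rangle$ and 0 off the diagonal.

The *depth* $\mathrm{dp}(C)$ is 0 for truth values, concept names and nominals. Connectives take the maximum depth of their arguments. The depth of $\exists R.C$ and $\forall R.C$ is $\mathrm{dp}(R,\mathrm{dp}(C))$, where $\mathrm{dp}(R,k)=k+1$ if $R$ is basic or $U$, and

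$$
\begin{aligned}
\mathrm{dp}(R\circ S,k)&=\mathrm{dp}(R,\mathrm{dp}(S,k)),\\
\mathrm{dp}(R\sqcup S,k)&=\max\{\mathrm{dp}(R,k),\mathrm{dp}(S,k)\},\\
\mathrm{dp}(C?,k)&=\max\{\mathrm{dp}(C),k\}.
\end{aligned}
$$

Concepts containing the closure operator $*$ have infinite depth and play no role here.

Let $d\ge1$. Interpretations $\mathcal I$ and $\mathcal J$ are *$d$-equivalent* if $C^{\mathcal I}(a^{\mathcal I})=C^{\mathcal J}(a^{\mathcal J})$ for all $a\in\mathbf I$ and all $C$ of depth at most $d$. This says that they validate the same assertions $C(a)\bowtie\alpha$ of that depth, where ${\bowtie}\in\{\le,<,\ge,>\}$. For an input $\mathcal I$, the least domain size of a $d$-equivalent interpretation is denoted by $\mu$.

Our algorithms only compare and copy truth values, at unit cost. In statements about NP, the nonzero truth values of the input are given by their positions in increasing order.

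### 2.3. Types of Bounded Depth

The *label* $\tau_0(x)$ of an individual consists of the values $A(x)$ for $A\in\mathbf C$ and, if $O\in\Phi$, the set of names of $x$. The type $s=\tau_{k+1}(x)$ consists of $\tau_k(x)$ and the values

$$s(R,c)=\max\{R(x,y)\mid\tau_k(y)=c\},$$

for basic roles $R$. We call $\tau_k(x)$ a *$k$-type*, or a type of *rank* $k$. Types from different interpretations can be compared.

For $s=\tau_k(x)$ and $j\le k$, the *restriction* $s|_j=\tau_j(x)$ depends only on $s$. We say that $s$ *refines* $s|_j$. For $j<k$,

$$s|_{j+1}(R,c')=\max\{s(R,c)\mid c|_j=c'\}.\tag{1}$$

The type $\tau_k(x)$ depends only on the part of the interpretation within $k$ steps of $x$ along nonzero instances of basic roles. For each $j\le k$, it determines which labels occur within $j$ such steps. Both facts follow by induction on $k$.

The next lemma is the bounded Hennessy–Milner property. Its indicator concepts follow the proof of [8, Theorem 3.6].

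**Lemma 2.1.** *Interpretations $\mathcal I$ and $\mathcal J$ are $d$-equivalent iff $\tau_d(a^{\mathcal I})=\tau_d(a^{\mathcal J})$ for all $a\in\mathbf I$ and, when $U\in\Phi$, the same $(d-1)$-types occur in both.*

*Proof.* Let individuals range over both domains, and types over those occurring there.

Every $k$-type $c$ has an indicator concept $D_c$ of depth at most $k$. Indeed, by induction, the components of $\tau_k(x)$ are the values at $x$ of finitely many concepts $A$, $\{a\}$ and $\exists R.D_{c'}$. The indicator of $C(x)=\alpha$ is $\triangle(C\to\alpha)\sqcap\triangle(\alpha\to C)$. Evaluating $D_c$ and $\exists U.D_c$ at named individuals proves necessity.

For sufficiency, put $R(x,c)=\max\{R(x,y)\mid\tau_k(y)=c\}$ for any role $R$ and $k$-type $c$. We show by simultaneous induction that, for $j\le d$:

- $C(x)$ depends only on $\tau_j(x)$ if $\mathrm{dp}(C)\le j$;
- $R(x,c)$ depends only on $\tau_j(x)$ and $c$ if $\mathrm{dp}(R,k)\le j$.

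For basic roles this is the definition of types, and for $U$ it is the assumption. Atomic concepts, connectives, unions and tests are immediate. By monotonicity and the induction hypothesis, $(R\circ S)(x,c)=\max_{c'}R(x,c')\otimes S(c',c)$, where $c'$ has rank $\mathrm{dp}(S,k)$. Similarly, the values of $\exists R.C$ and $\forall R.C$ at $x$ are $\max_cR(x,c)\otimes C(c)$ and $\min_c(R(x,c)\Rightarrow C(c))$, where $c$ has rank $\mathrm{dp}(C)$. ∎

## 3. Minimizing for Concepts of Bounded Depth: Logical Properties

Let $\mathrm{dist}(x)$ be the least number of steps from a named individual to $x$, along nonzero instances of basic roles or, if $U\in\Phi$, of $U$. The *rank* of $x$ is $\rho(x)=d-\mathrm{dist}(x)$. A step lowers the rank by at most one. If $I\in\Phi$, it also raises the rank by at most one. When $\rho(x)\ge0$, the *own type* of $x$ is $\tau(x)=\tau_{\rho(x)}(x)$.

For the input $\mathcal I$, put

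$$T=\{\tau_k(x)\mid x\in\Delta^{\mathcal I},\ 0\le k\le\rho(x)\}.$$

This set is a forest in which the parent of a $k$-type $s$ is $s|_{k-1}$. Let $\Lambda$ be its set of leaves and $\lambda=|\Lambda|$. Write $s\leadsto c$ if $c$ is the parent of $s$, or if $s(R,c)>0$ for some basic role $R$.

**Lemma 3.1.** *Every interpretation $\mathcal J$ that is $d$-equivalent to $\mathcal I$ has the same forest $T$. Every leaf is the own type of an individual of $\mathcal J$. In particular, $\mu\ge\lambda$.*

*Proof.* We have $\tau_k(x)\leadsto c$ iff $c$ is the $(k-1)$-type of $x$ or of a successor of $x$ along a basic role. So, if $U\notin\Phi$, then $T$ consists of the types reachable by $\leadsto$ from the types $\tau_d(a^{\mathcal I})$. If $U\in\Phi$, then $T$ consists of the types $\tau_d(a^{\mathcal I})$ and all occurring types of smaller rank. Lemma 2.1 gives the first assertion in both cases. For the second, $\tau_k(x)$ has a child whenever $k<\rho(x)$. ∎

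The bound $\mu\ge\lambda$ is the counterpart, for depth $d$, of the counting argument in [8]. To obtain $\mu$ itself, we build interpretations from sets of mutually supporting types, in the manner of Pratt [11].

**Definition 3.2.** Let $s$ have rank $k\ge1$. A *demand of $s$ for $c$* is a triple $\langle s,R,c\rangle$ with $s(R,c)>0$. A type $t$ of rank $j$ *serves* it if $t$ refines $c$ and, when $I\in\Phi$,

$$j\le k+1\qquad\text{and}\qquad\bigl(j=0\ \text{ or }\ t(R^-,s|_{j-1})\ge s(R,c)\bigr).\tag{2}$$

A set $S\subseteq T$ is *closed* if every demand of a member is served by a member. A closed set is a *solution* if:

- (S1) it contains $\Lambda$;
- (S2) when $O\in\Phi$, every member whose label contains a name has rank $d$;
- (S3) when $U\in\Phi$, every member has rank at least $d-1$.

If $\tau_k(x)=s$, a *witness at $x$* for $\langle s,R,c\rangle$ is an individual $y$ with $\tau_{k-1}(y)=c$ and $R(x,y)=s(R,c)$. Such an individual always exists.

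**Lemma 3.3.** *Let $y$ be a witness at $x$ for a demand of $s=\tau_k(x)$.*

1. *Each of $\tau_{k-1}(y)$, $\tau_k(y)$ and $\tau_{k+1}(y)$ serves the demand.*
2. *If $k=\rho(x)$, then $\tau(y)$ serves it.*
3. *If $t$ serves it, so does every restriction of $t$ of rank at least $k-1$.*

*Proof.* For $1\le j\le k+1$, we have $\tau_j(y)(R^-,s|_{j-1})\ge R^-(y,x)=s(R,c)$ when $I\in\Phi$. This gives the first assertion. The second follows from the bounds on the change of rank in one step. The third follows from (1). ∎

For a solution $S$, define an interpretation $\mathcal J_S$ with domain $S$. The name $a$ denotes $\tau_d(a^{\mathcal I})$, and concept names take their values from the labels. Choose a server $t\in S$ for each demand $\langle s,R,c\rangle$ with $s\in S$. Interpret the role names by the least fuzzy relations satisfying all the inequalities $R(s,t)\ge s(R,c)$.

**Theorem 3.4.** *For every solution $S$, the interpretation $\mathcal J_S$ is $d$-equivalent to $\mathcal I$. The own types of any interpretation $d$-equivalent to $\mathcal I$ form a solution. Hence $\mu$ is the least size of a solution.*

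*Proof.* Let $s\in S$ have rank $k\ge1$, and suppose $R(s,t)>0$ in $\mathcal J_S$. This value comes from a demand of $s$ served by $t$ or, if $I\in\Phi$, from a demand of $t$ served by $s$. In both cases $t$ has rank at least $k-1$ and $R(s,t)\le s(R,t|_{k-1})$. In the second case, this is (2). Since every demand of $s$ is served, for every $(k-1)$-type $c$ we get

$$\max\{R(s,t)\mid t\in S\text{ refines }c\}=s(R,c).$$

We claim that the $j$-type in $\mathcal J_S$ of each $s\in S$ of rank at least $j$ is $s|_j$. For $j=0$, this holds by construction and (S2). The induction step follows from the last equality and (1).

So the named individuals keep their $d$-types. If $U\in\Phi$, then (S1) and (S3) ensure that the same $(d-1)$-types occur in $\mathcal I$ and $\mathcal J_S$. Lemma 2.1 now gives $d$-equivalence.

Conversely, the own types of a $d$-equivalent interpretation lie in $T$ and satisfy (S1), by Lemma 3.1. They form a closed set by Lemma 3.3(2). Conditions (S2) and (S3) follow from the definition of $\rho$. ∎

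**Corollary 3.5** (cf. [2]). *If $I\notin\Phi$, then $\Lambda$ is a solution and $\mu=\lambda$. In all cases, $\lambda\le\mu\le d\lambda+|\mathbf I|$.*

*Proof.* Without inverse roles, any leaf refining $c$ serves a demand for $c$. The set $\Lambda$ satisfies (S2) and (S3) because it is contained in a solution. For the upper bound, $T$ has at most $\lambda$ types of each rank below $d$, and at most $|\mathbf I|$ of rank $d$. ∎

When $L$ is infinite, we regard an undirected vertex-labeled graph with named vertices as an interpretation. One role name is the crisp adjacency relation. One concept name assigns different truth values to different labels. Any other concept and role names are identically 0.

In such a graph, let $I\in\Phi$, let $s$ have rank $k$, and let $j\ge1$. Then $\tau_j(y)$ serves a demand of $s$ for $c$ iff

$$|j-k|\le1,\quad\tau_{k-1}(y)=c,\quad\text{and $y$ has a neighbor whose $(j-1)$-type is }s|_{j-1}.\tag{3}$$

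**Example 3.6.** Let $L$ be infinite and $\Phi\cap\{I,O,U\}=\{I\}$. Take a path $x_1,\dots,x_h$ in which only $x_h$ is named. Give $x_1$ the label $\mathsf M$ and the other vertices the label $\mathsf B$. Attach to each $x_k$ pendant vertices $y_{k,1},\dots,y_{k,W}$ with labels $\mathsf Z_1,\dots,\mathsf Z_W$. Any two vertices differ in their label or their distance from $x_1$, so the quotient of [8] merges nothing.

Compare this graph with a star whose center $x$ has a loop and the label $\mathsf B$, and whose other vertices $y_i$ have the labels $\mathsf Z_i$. Induction on $j$ gives

$$\tau_j(x_k)=\tau_j(x)\ \text{ for }k\ge j+2,\qquad\tau_j(y_{k,i})=\tau_j(y_i)\ \text{ for }k\ge j+1.$$

Thus $\mu=W+1$ for every $h\ge d+2$.

Now let $h=d$, so that $\rho(x_k)=k$. The types in $T$ with label $\mathsf Z_i$ form one chain. The types $\tau(x_k)$ are distinct leaves, since each determines the distance to $\mathsf M$. Hence $\lambda=d+W$.

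Consider the demand of $\tau(x_k)$ for $\tau_{k-1}(y_i)$. A server in $T$ of rank at least $k$ would give a server $\tau_k(y_{k',i})$ with $k'>k$, by Lemma 3.3(3). By (3), we would have $\tau_{k-1}(x_{k'})=\tau_{k-1}(x_k)$. But of these two vertices only $x_k$ is within $k-1$ steps of $\mathsf M$. So every solution contains all $dW$ types $\tau_{k-1}(y_i)$, and $\mu=d(W+1)$. The ratio $\mu/\lambda$ tends to $d$ as $W$ grows. ∎

## 4. Efficient Algorithms for Minimizing Finite Fuzzy Interpretations

### 4.1. Exact Minimization below the Threshold

For $\Lambda\subseteq X\subseteq T$, define $\mathit{complete}(X)$ in two stages.

1. For each demand $\langle s,R,c\rangle$ such that $s\in X$ has rank 2 and no member of $X$ serves it, add $c$. Call the result $X_1$.
2. For each demand $\langle s,R,c\rangle$ such that $s\in X_1$ has rank 1 and no member of $X_1$ serves it, add $c$.

**Lemma 4.1.** *Suppose $I\in\Phi$, and $U\notin\Phi$ or $d=1$. Let $S$ be a solution, and let $X$ consist of $\Lambda$ and the members of $S$ of rank at least 2. Then $\mathit{complete}(X)$ is a solution of size at most $|S|$.*

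*Proof.* Demands of members of rank at least 3 are already served in $X$. A demand for $c$ is always served by $c$. Hence $\mathit{complete}(X)$ is closed.

A demand treated in the first stage is served in $S$ by a type of rank 1, which must be $c$. So $X_1\subseteq S$. Each $c$ added in the second stage is refined by a server in $S\setminus X_1$. Distinct types of rank 0 have distinct refinements, which gives the size bound.

If the label of such a $c$ contained a name, its server in $S$ would have rank $d$ and belong to $\Lambda\subseteq X_1$. Thus (S2) holds. Condition (S3) is vacuous. ∎

> **Algorithm 1: MinimizeToDepth**
>
> **Input:** $\mathcal I$, $\Phi$ and $d<d_\Phi$.
> **Output:** a smallest interpretation $d$-equivalent to $\mathcal I$.
>
> 1. Compute $T$ and $\Lambda$.
> 2. If the signature is fixed, let $\mathcal X$ consist of the sets $\Lambda\cup\{\tau_{d-1}(a^{\mathcal I})\mid a\in B\}$ for $B\subseteq\mathbf I$. Otherwise let $\mathcal X=\{\Lambda\}$.
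> 3. Among the sets $X$ and $\mathit{complete}(X)$ with $X\in\mathcal X$, choose a smallest solution $S$.
> 4. Return $\mathcal J_S$.

**Theorem 4.2.** *For $d<d_\Phi$, Algorithm 1 is correct and takes time polynomial in the input size and $d$. For a fixed signature, it takes time $O(d(m+n)\log n)$, where $n=|\Delta^{\mathcal I}|\ge2$ and only the $m$ nonzero instances of role names are stored.*

*Proof.* We show that a smallest solution is among the candidates. For $I\notin\Phi$, this is Corollary 3.5. Let $I\in\Phi$.

- *Case $U\in\Phi$.* By (S3), every non-leaf member of a solution is some $\tau_{d-1}(a^{\mathcal I})$. For a fixed signature, all solutions therefore belong to $\mathcal X$. If $O\in\Phi$, the only solution is $\Lambda$, by (S2). In the remaining case $d=1$, and Lemma 4.1 applies with $X=\Lambda$.
- *Case $U,O\notin\Phi$.* For $d\le2$, all types in $T$ of rank at least 2 are leaves. For $d=3$, the signature is fixed and the only exceptions are the types $\tau_2(a^{\mathcal I})$. Apply Lemma 4.1.
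- *Case $U\notin\Phi$, $O\in\Phi$ and $d\le5$.* Names are part of labels, and steps can be reversed. So, for every value of $d$,
$$\tau_k(x)=\tau_k(y)\ \text{ and }\ \mathrm{dist}(x)\le k\quad\text{imply}\quad\mathrm{dist}(x)=\mathrm{dist}(y).\tag{4}$$
Take a smallest $d$-equivalent interpretation. Suppose one of its own types $\tau(y)$ has rank $k\ge2$ and is not a leaf. Then some $x$ with the same $k$-type has $\rho(x)>k$. Hence $\mathrm{dist}(x)\le d-k-1\le2\le k$, and (4) gives $\rho(x)=k$, a contradiction. So Lemma 4.1 applies with $X=\Lambda$.

For the time bound, the $(k+1)$-types are obtained from the $k$-types by sorting the role instances and then the resulting lists. The types of each rank have $O(m)$ demands in total. Without inverse roles, it suffices to store one refining leaf for each type.

With inverse roles, servers in a candidate set are found by a dictionary. For each demand $\langle t,R^-,c'\rangle$ of a member $t$ of rank $j$, store $t$ under the keys $\langle t|_{j-1},R,c'\rangle$ and, if $j\ge2$, $\langle t|_{j-2},R,c'\rangle$. For each key, keep an entry with the greatest value $t(R^-,c')$. A demand $\langle s,R,c\rangle$ of a $k$-type is then checked by testing whether $c$ is a member and looking up $\langle c,R,s|_{k-1}\rangle$ and $\langle c,R,s\rangle$. The number of candidates is bounded by a constant. ∎

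### 4.2. Approximate Minimization at Every Depth

By Example 3.6, comparing a solution with $\lambda$ cannot prove a ratio better than $d$. We shall instead compare its parts with parts of an optimal interpretation, on $O(\log d)$ scales of rank. Until Theorem 4.6, assume $I\in\Phi$ and $U\notin\Phi$.

Let $F$ consist of the leaves and all types for which some leaf has a demand. Call $D\subseteq T$ a *lower set* if $s\in D$ and $s\leadsto c$ imply $c\in D$. Its *boundary* $\partial D$ consists of the types in $T\setminus D$ that have rank 0 or have their parent in $D$. No member of $\partial D$ refines another.

**Lemma 4.3.** *If $D$ is a lower set, then every demand of a member of $\partial D$ is served in $F\cup\partial D$.*

*Proof.* Let $\langle s,R,c\rangle$ be such a demand, with $s$ of rank $k$. Choose $x\in\Delta^{\mathcal I}$ of greatest rank with $\tau_k(x)=s$, and a witness $y$ at $x$. By the choice of $x$, the type $\tau(x)$ is a leaf.

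If $\rho(x)\in\{k,k+1\}$, then $\tau_{\rho(x)-1}(y)$ belongs to $F$. It serves the demand by Lemma 3.3(1).

Otherwise $\rho(y)\ge k+1$, so the server $t=\tau_{k+1}(y)$ belongs to $T$. Since $t\leadsto s$, we have $t\notin D$. If $k\ge2$, then $s|_{k-1}\in D$ and $s|_{k-1}\leadsto c|_{k-2}$, so $t|_{k-2}\in D$. Therefore the restriction of $t$ of least rank outside $D$ has rank at least $k-1$. It lies in $\partial D$ and serves the demand by Lemma 3.3(3). ∎

It remains to cover $F$ by boundaries that overlap heavily. We use a dyadic scheme, a device also used for time windows in joint replenishment problems (see [3]).

For $1\le j\le d$, let $\ell(j)$ be the greatest power of two dividing $j$, and put $j'=j-\ell(j)$. Let $G_j$ be the set of types of rank below $j$ that are reachable by $\leadsto$ from members of $F$ with rank in $[j,j+\ell(j))$. Define

$$D_0=\emptyset,\qquad D_j=D_{j'}\cup G_j,\qquad S_0=\bigcup_{j=0}^d\partial D_j.$$

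**Lemma 4.4.** *The set $S_0$ is closed, contains $\Lambda$, and has at most $4(\lfloor\log_2d\rfloor+1)\mu$ members.*

*Proof.* Each $D_j$ is a lower set of types of rank below $j$. For $j\ge1$, it contains the parents of the members of $F$ of rank $j$. Thus $F\subseteq S_0$, and $S_0$ is closed by Lemma 4.3.

Put $B_j=\partial D_j\setminus\partial D_{j'}$, so that $S_0=\partial D_0\cup\bigcup_{j\ge1}B_j$. The *excess* of a non-leaf of $T$ is its number of children minus one. The total excess is $\lambda-|\partial D_0|$, because $\partial D_0$ is the set of roots.

Fix $j\ge1$ and write $\ell=\ell(j)$. If $j'>0$, then $\ell(j')\ge2\ell$, so $[j,j+\ell)\subseteq[j',j'+\ell(j'))$. Hence every member of $G_j$ of rank below $j'$ lies in $D_{j'}$. Each $t\in B_j$ has a parent in $G_j\setminus D_{j'}$. It follows that the rank of $t$ lies in $(j',j]$ and $t|_{j'}\in G_j$. Since no member of $B_j$ refines another,

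$$|B_j|\le g_j+e_j,$$

where $g_j$ is the number of $j'$-types in $G_j$, and $e_j$ is the total excess at the ranks in $[j',j)$.

Let $\mathcal J$ be a $d$-equivalent interpretation of size $\mu$. A $j'$-type $c\in G_j$ is reachable by $\leadsto$ from a leaf of some rank $k\le j'+2\ell$, in $k-j'$ steps. That leaf is the own type of an individual of $\mathcal J$. Following the steps in $\mathcal J$ leads to an individual $y$ with

$$\tau_{j'}(y)=c\qquad\text{and}\qquad j'\le\rho(y)\le k+(k-j')\le j'+4\ell.$$

So $g_j$ is at most the number of individuals of $\mathcal J$ with rank in $[j',j'+4\ell]$.

Now sum over all $j$ with the same $\ell$. The numbers $j'$ are distinct multiples of $2\ell$. Each individual of $\mathcal J$ is therefore counted at most three times, and the intervals $[j',j)$ are disjoint. The sum of these $|B_j|$ is at most $3\mu+\lambda-|\partial D_0|\le4\mu-|\partial D_0|$. There are $\lfloor\log_2d\rfloor+1$ values of $\ell$. ∎

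If $O\in\Phi$, the set $S_0$ may violate (S2). To repair it, let $N$ consist of the types $\tau_k(x)\in T$ with $\mathrm{dist}(x)\le k$. By (4), this condition does not depend on the choice of $x$. The set $N$ is closed under refinement within $T$. Let $H$ consist of the types outside $N$ that have a child in $N$, and put

$$S_1=(S_0\setminus N)\cup\Lambda\cup H.$$

**Lemma 4.5.** *If $O\in\Phi$, then $S_1$ is a solution and $|S_1|\le|S_0|+\lambda$.*

*Proof.* Among the children in $N$ of members of $H$, none refines another. Hence $|H|\le\lambda$, which gives the size bound. A type whose label contains a name lies in $N$, and it is a leaf only if it has rank $d$. So (S2) holds.

To prove closedness, we first show that

$$\rho(y)\ge0\ \text{ and }\ \mathrm{dist}(y)\le\rho(y)+2\quad\text{imply}\quad\tau(y)\in\Lambda\cup H.\tag{5}$$

If $\tau(y)$ is not a leaf, some $x$ has the same $\rho(y)$-type and $\mathrm{dist}(x)<\mathrm{dist}(y)$. Then $\tau(y)\notin N$ by (4), while its child $\tau_{\rho(y)+1}(x)$ lies in $N$. This proves (5).

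Consider a demand for $c$ of a $k$-type $s\in S_1$.

- *Case $s\in S_0\setminus N$.* Then $c\notin N$. Take a server $t\in S_0$. If $t\in N$, some restriction of $t$ refining $c$ lies in $H$. It serves the demand by Lemma 3.3(3).
- *Case $s\in\Lambda\cap N$.* Then $s=\tau(x)$ with $\mathrm{dist}(x)\le\rho(x)$. A witness $y$ at $x$ satisfies the premises of (5), and $\tau(y)$ is a server.
- *Case $s\in H$.* Then $s=\tau_k(x)$ with $\mathrm{dist}(x)=k+1\le\rho(x)$. A witness $y$ at $x$ has distance $k$, $k+1$ or $k+2$. If $\mathrm{dist}(y)\le\rho(y)$, then $\tau_{\mathrm{dist}(y)-1}(y)$ is a server in $H$. Otherwise $\mathrm{dist}(y)=k+2$ and $\rho(y)\in\{k,k+1\}$. Then $\tau(y)$ is a server, and (5) applies. ∎

**Theorem 4.6.** *For every $\Phi$ and $d\ge1$, an interpretation $d$-equivalent to $\mathcal I$ with at most $(4\log_2d+5)\mu$ individuals can be computed in time polynomial in the input size and $d$.*

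*Proof.* For $I\notin\Phi$, use Corollary 3.5. For $U\in\Phi$, every non-leaf member of a solution is the parent of a leaf. So the own types of $\mathcal I$ form a solution of size at most $2\lambda$. In the remaining cases, use $S_0$ if $O\notin\Phi$ and $S_1$ if $O\in\Phi$. These sets are computed by reachability searches among the at most $(d+1)n$ types in $T$. Lemmas 4.4 and 4.5 give the bound. ∎

## 5. Lower Bounds

Throughout this section, $L$ is infinite and $I\in\Phi$. For a hypergraph $\langle V,E\rangle$ with non-empty edges, let $\mathit{vc}$ be the least size of a *vertex cover*, that is, a set of vertices meeting every edge. We use two known results.

- **(H1)** There is $\gamma>0$ such that, given a cubic graph and an integer $k$, it is NP-hard to distinguish $\mathit{vc}\le k$ from $\mathit{vc}>k+\gamma|V|$ [1, 4].
- **(H2)** For every $0<\delta<1/2$, it is NP-hard to distinguish hypergraphs with $\mathit{vc}\le\delta|V|$ from those with $\mathit{vc}\ge(1-\delta)|V|$ [5].

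For (H2), take a sufficiently large edge size in [5] and remove the vertex weights by duplicating vertices, as in [6]. Adding $V$ itself as an edge ensures that no vertex is isolated.

### 5.1. Logics without the Universal Role

Let $U\notin\Phi$ and $d\ge3$, with $d\ge6$ if $O\in\Phi$. Given a hypergraph without isolated vertices and an integer $W\ge1$, we construct a labeled graph. Its core is given in Table 2, where $v\in V$, $e\in E$ and $1\le j\le W|V|$.

| Vertex | Label | Neighbors in the core | Rank |
|---|---|---|:---:|
| $o$ | $\mathsf O$ | $q$, all $z_j$ | $\min\{d,4\}$ |
| $z_j$ | $\mathsf Z_j$ | $o$, all $b_v$ | 3 |
| $b_v$ | $\mathsf B$ | all $z_j$, all $h_e$ with $v\in e$ | 3 |
| $q$ | $\mathsf Q$ | $o$, all $g_e$ | 3 |
| $h_e$ | $\mathsf G$ | $f_e$, $q'$, all $b_v$ with $v\in e$ | 2 |
| $g_e$ | $\mathsf G$ | $f_e$, $q$, $p$ | 2 |
| $f_e$ | $\mathsf M_e$ | $g_e$, $h_e$ | 1 |
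| $q'$ | $\mathsf Q$ | all $h_e$ | 1 |
| $p$ | $\mathsf B$ | all $g_e$ | 1 |

*Table 2: The core, with the ranks its vertices have in the finished graph.*

We extend the core according to $d$.

- If $d=4$, join $o$ to every $b_v$ and let all names denote $o$.
- If $d=3$, add the same edges, and name $o$ and each of its neighbors.
- If $d\ge5$, let all names denote the first vertex of a new path with $d-5$ edges, whose vertices have fresh distinct labels. Call its last vertex $o^+$, and join $o^+$ to $o$. For each $v\in V$, add a vertex $u_v$ with a fresh label. For $1\le i\le W$, add a vertex $y_{v,i}$ with label $\mathsf Y_i$, adjacent to $o^+$, $b_v$ and $u_v$. The ranks of $o^+$, $y_{v,i}$ and $u_v$ are 5, 4 and 3.

All vertices $b_v$ now see the same set of labels on their neighbors. For each label in that set other than $\mathsf G$, attach to $p$ a new vertex with that label. We call these the *attachments*. They have rank 0.

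The idea is that a solution must give each $g_e$ a neighbor resembling $p$. Keeping $p$ is expensive, because its rank is too low for it to use the vertices $z_j$. A copy of $b_v$ of rank 2 can use them, but it can be adjacent to $g_e$ only if $v\in e$.

**Lemma 5.1.** *For this graph, the following hold.*

1. *If $d\le4$, $W=1$ and $\langle V,E\rangle$ is a cubic graph, then $\lambda+\mathit{vc}\le\mu\le\lambda+\mathit{vc}+1$.*
2. *If $d\ge5$, then $\lambda+W\mathit{vc}\le\mu\le\lambda+(W+2)\mathit{vc}+2$.*

*Proof.* The construction has three properties.

- (a) The vertex $p$ and all $b_v$ have the same 1-type, which we call $c$.
- (b) We have $\tau_1(g_e)=\tau_1(h_{e'})$ iff $e=e'$.
- (c) We have $\tau_1(q)\ne\tau_1(q')$, since only $q$ is adjacent to $o$. Hence $\tau_2(g_e)\ne\tau_2(h_{e'})$ for all $e,e'$.

Only $p$, $q'$ and the attachments share their label with a vertex of greater rank. By (a) and (c), the leaves are exactly the own types of the vertices other than $p$ and the attachments.

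*Upper bounds.* Let $K$ be a smallest vertex cover. Start with $\Lambda\cup\{\tau_2(b_v)\mid v\in K\}$. By Lemma 3.3(2), every demand of a leaf is served by a leaf, except possibly the demands of the types $\tau(g_e)$ for $c$. By (a), (b) and (3), such a demand is served by $\tau_2(b_v)$ for $v\in K\cap e$.

The demands of $\tau_2(b_v)$ arising from $z_j$ and $h_e$ are served by the leaves $\tau_3(z_j)$ and $\tau_2(h_e)$. The other demands depend on $d$.

- If $d\le4$, add $\tau_2(o)$. Its own demands are served by the leaves belonging to its neighbors, which all have rank 3.
- If $d\ge5$, add $\tau_1(y_{v,i})$ and $\tau_0(u_v)$ for all $v\in K$ and all $i$. Also add $\tau_0(o^+)$ and $\tau_0(p)$.

The resulting set is closed. If $O\in\Phi$, then $d\ge6$ and $o^+$ is unnamed, so (S2) holds. We have obtained a solution within the stated bound.

*Lower bounds.* Let $S$ be a solution. Suppose first that $c\in S$. For each $j$, the demand of $c$ for the label $\mathsf Z_j$ has a server of rank at most 2. This server is a proper restriction of $\tau_3(z_j)$. Thus $S$ has at least $W|V|\ge W\mathit{vc}$ non-leaves.

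Suppose now that $c\notin S$. The demand of the leaf $\tau(g_e)$ for $c$ must be served by some $\tau_2(b_v)$ or $\tau_3(b_v)$. By (3) and (c), the latter is impossible. By (3) and (b), the former requires $v\in e$. So $K=\{v\mid\tau_2(b_v)\in S\}$ is a vertex cover.

In a cubic graph, distinct vertices have distinct sets of incident edges. By (b), the non-leaves $\tau_2(b_v)$ are then distinct, which proves the first assertion.

For the second, let $v\in K$ and $1\le i\le W$. The demand of $\tau_2(b_v)$ for $\tau_1(y_{v,i})$ has a server of rank at most 3. The type $\tau_1(y_{v,i})$ determines both $v$ and $i$. Hence these $W|K|$ servers are distinct, and each is a proper restriction of the corresponding $\tau_4(y_{v,i})$. ∎

### 5.2. Logics with the Universal Role

**Lemma 5.2.** *Let $U\in\Phi$, $O\notin\Phi$ and $d\ge2$. From a cubic graph one can construct in polynomial time a labeled graph with $O(d|V|)$ vertices, $|V|$ of them named, for which $\mu=\lambda+\mathit{vc}$.*

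*Proof.* Let $\Gamma$ have a vertex $b_v$ with label $\mathsf B$ for each $v\in V$. For each $e\in E$, add a path with $d-2$ edges whose first vertex $h_e$ is adjacent to the $b_v$ with $v\in e$. Label its last vertex $\mathsf M_e$ and its other vertices $\mathsf G$.

Take $\Gamma$ together with a disjoint copy, whose vertices we mark with primes. In the copy, attach a new vertex with label $\mathsf X$ to the last vertex of each path. Name exactly the vertices $b_v$.

No label $\mathsf X$ lies within $d-1$ steps of $b'_v$ or within $d-2$ steps of $h'_e$. Hence

$$\tau_{d-1}(b'_v)=\tau_{d-1}(b_v),\qquad\tau_{d-2}(h'_e)=\tau_{d-2}(h_e).$$

The latter type determines $e$, so the former types are distinct for distinct $v$. The type $\tau_{d-1}(h'_e)$ detects $\mathsf X$ and therefore does not occur in $\Gamma$. Finally, $c=\tau_{d-2}(b_v)$ is independent of $v$. Indeed, it is unaffected by replacing all labels $\mathsf M_e$ with a single label, and after that replacement all $b_v$ are bisimilar.

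By (S3), every solution has the form $\Lambda\cup\{\tau_{d-1}(b_v)\mid v\in K\}$ for some $K\subseteq V$. Here $\Lambda$ consists of the own types of all vertices except the $b'_v$. By Lemma 3.3, any such set serves all demands of its members, except possibly those of the types $\tau(h'_e)$ for $c$. By (3), no $\tau_d(b_v)$ serves such a demand, and $\tau_{d-1}(b_v)$ serves it iff $v\in e$. So the set is a solution iff $K$ is a vertex cover. ∎

### 5.3. The Thresholds Are Exact

**Theorem 5.3.** *Let $L$ be infinite. In either setting of Table 1, fix $\Phi$ and a finite $d\ge d_\Phi$.*

1. *Deciding whether $\mu\le k$, given $\mathcal I$ and $k$, is NP-complete.*
2. *For some $\varepsilon>0$, it is NP-hard to approximate $\mu$ within the factor $1+\varepsilon$.*
3. *If $U\notin\Phi$ and $d\ge5$, it is NP-hard to approximate $\mu$ within any constant factor below $3/2$.*

*The hard inputs use one concept name and one crisp symmetric role.*

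*Proof.* By Theorem 3.4, a solution is a certificate that can be checked in polynomial time. This gives membership in NP.

If $U\in\Phi$, use Lemma 5.2. If $U\notin\Phi$ and $d\le4$, use Lemma 5.1(1). These constructions name more than one vertex only in cases where $d\ge d_\Phi$ requires the names to be part of the input. In both, $\lambda=O(|V|)$ is computable in polynomial time, and $\mu-\lambda\in\{\mathit{vc},\mathit{vc}+1\}$. The gap $\gamma|V|$ in (H1) is thus a constant fraction of $\mu$. This proves the first two assertions in these cases.

Let $U\notin\Phi$ and $d\ge5$. Apply Lemma 5.1(2) to an instance of (H2), with $W=\lceil(|V|+|E|+d)/\delta\rceil$. The vertices $z_j$ and $y_{v,i}$ give $2W|V|$ distinct leaves, and there are $O(|V|+|E|+d)$ other leaves. The two cases of (H2) therefore yield

$$\mu\le(2+O(\delta))W|V|\qquad\text{and}\qquad\mu\ge(3-\delta)W|V|,$$

respectively. Taking $\delta$ small proves all three assertions. ∎

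**Remark 5.4.** We used the infinity of $L$ only to supply labels. The proofs also work for $L=\{0,1\}$ if the concept names are part of the input, with one concept name for each label. The algorithms remain polynomial in that setting. In particular, minimizing a pointed crisp Kripke model for formulas of depth at most $d$ with converse is polynomial for $d\le3$ and NP-hard for every $d\ge4$. Some supply of labels is necessary: if $L$ is finite and both $d$ and the signature are fixed, there are only boundedly many types.

## 6. Conclusions

Over every infinite algebra of fuzzy truth values, and unless P = NP, the efficient minimization of [8] extends to concept assertions of depth at most $d$ exactly when $d<d_\Phi$. The obstacle is the interaction of the depth bound with inverse roles. Adjacent individuals then have nearly equal ranks, so one individual may need copies at several ranks, and choosing the copies is a covering problem. Nominals postpone this effect, because individuals near a named one can recognize their distance from it. Martens and Groote [7] found a different NP-hard minimization problem close to bisimilarity, namely finding a smallest distinguishing formula.

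The best approximation ratio remains open. With inverse roles, without the universal role and for large $d$, our bounds place it between $3/2$ and $4\log_2d+5$, unless P = NP. We do not know whether a ratio independent of $d$ is possible.
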